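\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\MP}{\mathcal{M}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Beyond the Product-State Barrier for All 2-Local Qubit Hamiltonians with Positive Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a classical $0.55$-approximation for the maximum energy of any 2-local qubit Hamiltonian with positive semidefinite terms. Parekh and Thompson obtained the ratio $1/2$, which no product-state algorithm can exceed, for Quantum Max Cut and, through a numerical analysis, for positive terms without 1-local parts. Later algorithms that exceed $1/2$ also exclude 1-local parts. Ours assumes only positivity and outputs a tensor product of one- and two-qubit states. It shrinks every Bloch vector of a relaxed solution by exactly the approximation factor, so that the 1-local parts cancel from the analysis. The relaxation rests on a matching bound for arbitrary positive terms in arbitrary local dimension. The same bound extends the theorem of Parekh and Thompson to qudits: for positive terms without 1-local parts in any dimension $d$, we give a deterministic product-state algorithm with the optimal ratio $1/d$. None of the proofs uses a computer search.
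\end{abstract}

\tableofcontents

\section{Introduction}

The 2-Local Hamiltonian problem (2-LH) asks for the largest eigenvalue of a sum $H=\sum_{ij\in E}H_{ij}$ of operators that each act on two particles. When every $H_{ij}$ is positive semidefinite we speak of \emph{positive} 2-LH. This is the quantum version of maximizing a classical constraint satisfaction problem of arity two, which is the special case of diagonal terms. It is $\mathsf{QMA}$-hard, and a basic question is what fraction of the maximum energy a classical polynomial-time algorithm can guarantee.

Gharibian and Kempe~\cite{GK12} proved that on particles of dimension $d$ some product state always earns a $1/d$ fraction. Their proof starts from an optimal state and does not give an efficient algorithm. A single projector onto a maximally entangled state shows that product states cannot do better. For qubits, Parekh and Thompson~\cite{PT22} reached this barrier algorithmically. Their main theorem is a product-state $\frac12$-approximation for Quantum Max Cut (QMC), where each term is a multiple of the singlet projector; the previous product-state ratio was $0.498$~\cite{GP19}. They extended the algorithm to \emph{strictly quadratic} positive terms, meaning terms without 1-local parts, with one inequality of the analysis checked on a numerical mesh.

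\paragraph{Ratios above one half.}
Entangled outputs have passed the barrier for special terms. For QMC this was first done by Anshu, Gosset, and Morenz~\cite{AGM20}, and a sequence of works including \cite{PT21,LP24,ALMPS25,APS25} led to the ratio $0.614$ of Bakshi, Basu, Kothari, and Li~\cite{BBKL26}. Jorquera, Kolla, Kordonowy, Sandhu, and Wayland~\cite{JKKSW24} treat projectors onto arbitrary maximally entangled states. Using entangled pairs, they obtain $0.595$ for qubits and $1/d$ for qudits.

All these results concern strictly quadratic terms. That restriction excludes the classical constraint $\proj{00}$, local fields, and every projector onto a partially entangled state. For unrestricted positive 2-LH on qubits, the published ratios known to us are $0.328$~\cite{HLP20} and $0.387$~\cite{PT20}.

\paragraph{Main results.}
We pass the barrier with no restriction on the positive terms.

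\begin{theorem}\label{thm:main}
Positive 2-LH on qubits has a randomized classical $0.55$-approximation that outputs a tensor product of one- and two-qubit states. On strictly quadratic instances the ratio improves to $0.604$.
\end{theorem}

Our second result keeps the product-state output of~\cite{PT22} and removes the restriction to qubits.

\begin{theorem}\label{thm:qudit}
For every $d\ge2$, strictly quadratic positive 2-LH in local dimension $d$ has a deterministic classical $\frac1d$-approximation that outputs a pure product state. The running time is polynomial in $d$ and the input size. For no $d$ can product states guarantee a larger ratio.
\end{theorem}

For $d=2$ this proves the ratio $\frac12$ for all strictly quadratic instances, with no numerical step and no semidefinite program (SDP). For $d\ge3$ it attains the ratio of~\cite{JKKSW24} without using entanglement. Our guarantees are measured against upper bounds built from matchings, whereas~\cite{PT22} uses level 2 of the quantum Lasserre hierarchy. We do not improve the best ratio for QMC itself.

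\paragraph{A matching bound for positive terms.}
Both theorems use the following monogamy of entanglement inequality. Norms are operator norms, and partial traces are taken on the two-particle space of the term.

\begin{lemma}\label{lem:matching}
Let $H=\sum_{e\in E}H_e$ be a positive 2-local Hamiltonian on a simple graph, in any local dimension. For $e=ij$ let $\kappa_e:=\max\{\|\tr_iH_e\|,\|\tr_jH_e\|\}$. Then
\[
\lmax(H)\le\max_{M\text{ a matching}}\Big(\sum_{e\in M}\|H_e\|+\sum_{e\notin M}\kappa_e\Big).
\]
\end{lemma}

For QMC this bound was conjectured by Apte, Parekh, and Sud~\cite{APS25} and established in~\cite{BBKL26}. Our proof follows the edge-deletion induction of~\cite{BBKL26}. The added ingredient is a norm estimate for two overlapping positive terms, which takes the place of their bijection between token configurations. For maximally entangled projectors the lemma removes the factor $5/4$ that multiplies the matching in the bound of~\cite{JKKSW24}.

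\paragraph{Why are 1-local parts an obstacle?}
The standard way to pass $\frac12$ is to take the better of a rounded product state and a state with maximally entangled pairs on a matching~\cite{LP24}. The second state leaves every qubit maximally mixed, so it earns nothing from 1-local parts. One could instead put the top eigenvector of $H_{ij}$ on each matched edge. But the marginal of a qubit then depends on its partner, and unmatched edges may earn nothing at all. We use pair states whose one-qubit marginals are fixed before the matching is drawn.

\paragraph{Open questions.}
Can the ratio for general positive terms be raised to that for strictly quadratic ones? For $d\ge3$, does Theorem~\ref{thm:qudit} remain true when 1-local parts are allowed? Does Lemma~\ref{lem:matching} have a useful analogue for $k$-local terms?

\section{Preliminaries}

Throughout, $G=(V,E)$ is a simple graph on $n\ge2$ vertices. We write $\delta(e)$ for the set of edges sharing exactly one endpoint with $e$. The \emph{matching polytope} $\MP(G)\subseteq\R^E$ is the convex hull of the indicator vectors of matchings. It is down-closed: if $x\in\MP(G)$ and $0\le x'\le x$, then $x'\in\MP(G)$. The Euclidean norm on $\R^3$ is $|\cdot|$.

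\subsection{Problem Statement}

\begin{definition}[Positive 2-LH]
An instance is a Hamiltonian $H=\sum_{ij\in E}H_{ij}$ on $(\mathbb{C}^d)^{\otimes n}$, where $H_{ij}\succeq0$ acts on particles $i$ and $j$. It is \emph{strictly quadratic} if both partial traces of every $H_{ij}$ are multiples of the identity.
\end{definition}

Weights, parallel edges, and positive 1-local terms can all be absorbed into the $H_{ij}$. For $d=2$, being strictly quadratic means that no term has a Pauli component of degree one, as in~\cite{PT22}.

\begin{definition}[$\alpha$-approximation]
An \emph{$\alpha$-approximation} is a classical polynomial-time algorithm that outputs a description of a state $\rho$ with $\E\tr[H\rho]\ge\alpha\lmax(H)$.
\end{definition}

As is customary, we describe the algorithms as if SDPs and spectral decompositions were computed exactly. Appendix~\ref{sec:implementation} discusses finite precision.

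\subsection{Two-Qubit Operators}

Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)=(X,Y,Z)$ be the Pauli matrices. For $a,b\in\R^3$ and $T\in\R^{3\times3}$ put
\[
Q(T):=\sum_{k,l}T_{kl}\,\sigma_k\otimes\sigma_l,\qquad
\omega(a,b,T):=\frac{\Id+(a\cdot\sigma)\otimes\Id+\Id\otimes(b\cdot\sigma)+Q(T)}{4}.
\]
Every two-qubit state has this form, with \emph{Bloch vectors} $a,b$ and \emph{correlation matrix} $T$. We abbreviate $\omega(T):=\omega(0,0,T)$. The following normal form is standard~\cite{HH96}.

\begin{definition}[Bell decomposition]\label{def:bell}
Given any $T\in\R^{3\times3}$, write $T=R\diag(t)R'^{\top}$ with $R,R'\in SO(3)$ and $t\in\R^3$. For the four vectors $\varepsilon\in\{\pm1\}^3$ with $\varepsilon_1\varepsilon_2\varepsilon_3=-1$, set
\[
\Phi_\varepsilon:=\omega\big(R\diag(\varepsilon)R'^{\top}\big),\qquad f_\varepsilon:=\frac{1+\varepsilon\cdot t}{4}.
\]
Rotations of the Bloch sphere are induced by one-qubit unitaries. Hence the $\Phi_\varepsilon$ are the four Bell projectors in suitable local bases, and $\omega(T)=\sum_\varepsilon f_\varepsilon\Phi_\varepsilon$.
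\end{definition}

\begin{lemma}\label{lem:bell}
If $\omega(a,b,T)\succeq0$, then $(f_\varepsilon)_\varepsilon$ is a probability vector, and $\varepsilon_kt_k\ge2f_\varepsilon-1$ for all $\varepsilon$ and $k$.
\end{lemma}
\begin{proof}
The first claim holds because $f_\varepsilon=\tr[\Phi_\varepsilon\,\omega(a,b,T)]$. For the second, obtain $\varepsilon'$ from $\varepsilon$ by negating the two coordinates other than $k$. Then $\varepsilon_kt_k=2(f_\varepsilon+f_{\varepsilon'})-1$.
\end{proof}

\section{Algorithm and Analysis Overview}

\subsection{The Relaxation}

For qubits we use the first-level moment relaxation with positive two-qubit marginals, as in~\cite{PT20}, and add matching constraints. Such constraints were added to relaxations of QMC in~\cite{APS25}.

\begin{definition}[Relaxation]\label{def:sdp}
The variables are $a_i\in\R^3$ for $i\in V$, matrices $T_{ij}=T_{ji}^\top\in\R^{3\times3}$ for $i\ne j$, and $x\in\R^E$. Put $\rho_{ij}:=\omega(a_i,a_j,T_{ij})$. Let $\Gamma$ be the symmetric matrix of order $3n+1$ with blocks $\Gamma_{00}=1$, $\Gamma_{i0}=a_i$, $\Gamma_{ii}=\Id_3$, and $\Gamma_{ij}=T_{ij}$. Define
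\begin{alignat*}{2}
\nu(H):=\max\ &\sum_{ij\in E}\tr[H_{ij}\rho_{ij}]\\
\text{s.t.}\quad&\Gamma\succeq0,\qquad x\in\MP(G),\\
&\rho_{ij}\succeq0,\qquad \omega(T_{ij})\preceq\tfrac{1+x_{ij}}{2}\,\Id&\qquad&\forall\, ij\in E.
\end{alignat*}
\end{definition}

This program can be solved in polynomial time (Appendix~\ref{sec:implementation}).

\subsection{Approximation Algorithms}

\subsubsection{Rounding Algorithm for Positive Terms on Qubits}

\begin{algorithm}\label{alg:main}
\emph{Input:} a positive 2-local qubit Hamiltonian $H$. \emph{Parameters:} $p,\mu\in[0,1]$ and a function $\vartheta:[0,1]\to[0,1]$.
\begin{enumerate}
\item Solve the program of Definition~\ref{def:sdp}. Then decrease each $x_{ij}$ to
\[
x_{ij}:=\max\{0,\,2\lmax(\omega(T_{ij}))-1\},
\]
which preserves feasibility. If $x_{ij}>0$, let $\Phi_{ij}$ be the projector of weight greater than $\frac12$ in the Bell decomposition of $T_{ij}$. Set $\theta_i:=\vartheta(|a_i|)$.
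\item With probability $p$, take the \emph{Gaussian branch}. Draw $(g_0,g_1,\dots,g_n)\sim\mathcal N(0,\Gamma)$, where $g_0\in\R$ and $g_i\in\R^3$. Output the product state with Bloch vectors
\[
u_i:=\operatorname{sign}(g_0)\,g_i/|g_i|.
\]
\item With the remaining probability $q:=1-p$, take the \emph{matching branch}. Draw a matching $M$ with $\Pr[e\in M]=x_e$ for all $e$. Give each $ij\in M$ the state
\[
\tau_{ij}:=(1-\mu)\,\Phi_{ij}+\mu\,\omega(\theta_ia_i,\ \theta_ja_j,\ \theta_i\theta_jT_{ij}),
\]
give each unmatched qubit $i$ the Bloch vector $\mu\theta_ia_i$, and output the tensor product.
\end{enumerate}
\end{algorithm}

The operator $\omega(\theta_ia_i,\theta_ja_j,\theta_i\theta_jT_{ij})$ results from $\rho_{ij}$ by depolarizing each qubit, so $\tau_{ij}$ is a state. The Gaussian branch is the rounding of~\cite{PT20}, which builds on~\cite{BOV10,GP19}.

\subsubsection{Product-State Algorithm for Strictly Quadratic Terms on Qudits}

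\begin{algorithm}\label{alg:qudit}
\emph{Input:} a strictly quadratic positive 2-local Hamiltonian $H$ in local dimension $d$.
\begin{enumerate}
\item Find a matching $M$, possibly empty, of maximum weight for the weights $\|H_e\|-\tr[H_e]/d$.
\item For $e\in M$, take a unit top eigenvector of $H_e$ and write it as $\ket{h_e}=\sum_{r=1}^ds_r\ket{v_r}\ket{w_r}$, with orthonormal bases $(v_r)$ and $(w_r)$. Some $s_r$ may vanish. Set
\[
\eta_e:=\frac1d\sum_{r=1}^d\proj{v_r}\otimes\proj{w_r}.
\]
\item Output the tensor product of the $\eta_e$, with $\Id/d$ on every unmatched particle.
\end{enumerate}
\end{algorithm}

Mixtures of Schmidt vectors with weights $s_r^2$ appear in~\cite{GK12,PT22}. We use equal weights, so that both marginals of $\eta_e$ are maximally mixed for every $h_e$.

\paragraph{Obtaining pure states.}
The energy of a tensor product is linear in each factor. We may therefore go through the factors in turn and replace each by its best pure component, without losing energy. For $\eta_e$ we choose among the $d$ displayed product vectors, so Algorithm~\ref{alg:qudit} deterministically yields a pure product state.

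\subsection{Technical Overview}

Let $\omega(\bar a_i,\bar a_j,\bar T_{ij})$ be the marginal on $ij$ of the output of Algorithm~\ref{alg:main}, averaged over the random choices. We will show that it dominates $\alpha\rho_{ij}$ in the positive semidefinite order, where $\alpha=0.551$. This statement does not mention $H_{ij}$, so it handles all positive terms together. For the parameters of Definition~\ref{def:parameters} below, the analysis consists of three facts.

\begin{fact}[by Lemma~\ref{lem:gauss}]\label{fact:bloch}
Every vertex satisfies $\bar a_i=\alpha a_i$.
\end{fact}

\begin{fact}[by Lemma~\ref{lem:edge}]\label{fact:corr}
Every edge satisfies $\omega(\bar T_{ij})\succeq\alpha\,\omega(T_{ij})$.
\end{fact}

\begin{fact}[by Lemma~\ref{lem:matching}]\label{fact:relax}
$\nu(H)\ge\lmax(H)$.
\end{fact}

The Gaussian branch shrinks $a_i$ by a factor that depends on $|a_i|$, and we choose $\vartheta$ so that the matching branch compensates exactly. Rounding with biases proportional to the relaxed ones is a familiar classical device, for example in Max Bisection~\cite{ABG13}. Here the constant of proportionality is the approximation ratio, which removes all 1-local parts from the inequality to be proved.

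The Bloch vectors still affect Fact~\ref{fact:corr}, because an edge outside the matching receives a correlation proportional to $a_ia_j^\top$. We bound this contribution from below by an operator that is diagonal in the Bell decomposition of $T_{ij}$. What remains is the nonnegativity of one quadratic polynomial.

\paragraph{Organization.}
Section~\ref{sec:qubits} proves Theorem~\ref{thm:main}, ending with the proofs of Lemma~\ref{lem:matching} and Fact~\ref{fact:relax}. Section~\ref{sec:qudits} proves Theorem~\ref{thm:qudit}.

\section{Approximation for Positive Hamiltonians on Qubits}\label{sec:qubits}

\subsection{Moments of the Gaussian Branch}

The moments of this rounding were studied through Hermite expansions in~\cite{PT20}. We need only the following bounds, which we derive directly. Put
\[
\varphi_0:=\frac{4}{3\pi},\qquad\gamma_0:=\frac{8}{9\pi}.
\]

\begin{lemma}\label{lem:gauss}
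There is a fixed function $\varphi:[0,1]\to[\varphi_0,\frac12]$ such that $\E[u_i]=\varphi(|a_i|)\,a_i$. Moreover, if $T_{ij}=R\diag(t)R'^\top$ with $R,R'\in SO(3)$, then
\[
\E[u_iu_j^\top]=R\diag(\gamma_1t_1,\gamma_2t_2,\gamma_3t_3)R'^\top
\quad\text{for some }\gamma_1,\gamma_2,\gamma_3\in[\gamma_0,\tfrac13].
\]
\end{lemma}

\begin{proof}
Let $\xi,\xi'$ be jointly Gaussian standard variables with correlation $c\in[-1,1]$. For $y,z>0$ put $\Delta(c):=(1+2y)(1+2z)-4yzc^2$. Gaussian integration gives
\begin{equation}\label{eq:laplace}
\E\big[e^{-y\xi^2-z\xi'^2}\big]=\Delta(c)^{-1/2},\qquad
\E\big[\xi\xi'e^{-y\xi^2-z\xi'^2}\big]=c\,\Delta(c)^{-3/2}.
\end{equation}
We also use $r^{-1}=\pi^{-1/2}\int_0^\infty y^{-1/2}e^{-yr^2}\,dy$ for $r>0$, and the Beta integrals
\[
\int_0^\infty\frac{dy}{\sqrt y\,(1+2y)^{3/2}}=\sqrt2,\qquad
\int_0^\infty\frac{dy}{\sqrt y\,(1+2y)^{5/2}}=\frac{2\sqrt2}{3}.
\]
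Fubini's theorem applies below because the random variables being averaged are bounded by $1$ in absolute value.

The rounding commutes with rotations of each $g_i$, so for the second moment we may take $T_{ij}=\diag(t)$. The three pairs $(g_{ik},g_{jk})$ are then independent, and the sign of $g_0$ cancels in $u_iu_j^\top$. Negating one pair shows that the off-diagonal entries have mean zero. By \eqref{eq:laplace},
\[
\E\Big[\frac{g_{ik}g_{jk}}{|g_i||g_j|}\Big]=\gamma_kt_k,\qquad
\gamma_k:=\frac1\pi\int_0^\infty\!\!\int_0^\infty
\frac{dy\,dz}{\sqrt{yz}\;\Delta(t_k)\sqrt{\Delta(t_1)\Delta(t_2)\Delta(t_3)}}.
\]
This integral is nondecreasing in each $t_l^2$. At $t=0$ it equals $\gamma_0$. At $t=(1,1,1)$ we have $g_i=g_j$, so it equals $\E[g_{ik}^2/|g_i|^2]=\frac13$.

For the first moment, rotate so that $a_i=(c,0,0)$ with $c=|a_i|$. Then $g_{i2},g_{i3}$ are independent of $(g_0,g_{i1})$, and the last two coordinates of $u_i$ have mean zero. The first has mean
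\[
\E\Big[\frac{g_0g_{i1}}{|g_0||g_i|}\Big]=c\,\varphi(c),\qquad
\varphi(c):=\frac1\pi\int_0^\infty\!\!\int_0^\infty\frac{dy\,dz}{\sqrt{yz}\;\Delta(c)^{3/2}(1+2z)}.
\]
The function $\varphi$ is nondecreasing, with $\varphi(0)=\varphi_0$ and $\varphi(1)=\E[|g_{i1}|/|g_i|]=\frac12$.
\end{proof}

\begin{definition}[The parameters]\label{def:parameters}
For general positive terms we set
\[
\alpha:=0.551,\qquad p:=0.56,\qquad q=0.44,\qquad
\mu:=\frac{\alpha-p\varphi_0}{q}\approx0.712,\qquad
\vartheta(c):=\frac{\alpha-p\varphi(c)}{q\mu}.
\]
By Lemma~\ref{lem:gauss}, $0.271/(q\mu)\le\vartheta(c)\le1$.
\end{definition}

\begin{proof}[Proof of Fact~\ref{fact:bloch}]
In the matching branch, qubit $i$ has Bloch vector $\mu\theta_ia_i$ whether or not it is matched. Hence $\bar a_i=(p\varphi(|a_i|)+q\mu\theta_i)\,a_i=\alpha a_i$.
\end{proof}

\subsection{Performance of the Rounding Algorithm}

We first control the product of the two Bloch vectors.

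\begin{lemma}\label{lem:bloch}
Let $\rho=\omega(a,b,T)$ be a state, and let $\omega(T)=\sum_\varepsilon f_\varepsilon\Phi_\varepsilon$ be a Bell decomposition. Then
\[
Q(ab^\top)\succeq-\sum_\varepsilon(1-f_\varepsilon)^2\,\Phi_\varepsilon.
\]
\end{lemma}

\begin{proof}
The difference of the two sides has the form $c\Id+Q(S)$ for a real number $c$ and a real matrix $S$. By Definition~\ref{def:bell}, it is diagonalized by rank-one projectors $\Psi=\omega(O)$ with $O$ orthogonal. It therefore suffices to test the inequality against such a $\Psi$.

For a unit vector $m\in\R^3$ let $N:=(m\cdot\sigma)\otimes\Id-\Id\otimes((O^\top m)\cdot\sigma)$. Then
\[
\tr[\Psi N^2]=2-2\,m^\top OO^\top m=0,
\]
so $N\Psi=0$. As $N$ is Hermitian and $\|N\|\le2$, it follows that $N\preceq2(\Id-\Psi)$. We have $\tr[\rho N]=m\cdot(a-Ob)$, and maximizing over $m$ gives $|a-Ob|\le2(1-\tr[\Psi\rho])$. Consequently
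\[
\tr[\Psi\,Q(ab^\top)]=a\cdot Ob\ge-\tfrac14|a-Ob|^2\ge-(1-\tr[\Psi\rho])^2.
\]
Finally, $\tr[\Psi\rho]=\tr[\Psi\omega(T)]=\sum_\varepsilon\tr[\Psi\Phi_\varepsilon]f_\varepsilon$, and the numbers $\tr[\Psi\Phi_\varepsilon]$ form a probability vector. By convexity, $(1-\tr[\Psi\rho])^2\le\sum_\varepsilon\tr[\Psi\Phi_\varepsilon](1-f_\varepsilon)^2$.
\end{proof}

The next lemma holds for every choice of parameters in Algorithm~\ref{alg:main} and every real $\alpha$.

\begin{lemma}\label{lem:edge}
Fix $ij\in E$, let $\theta:=\theta_i\theta_j$, and define
\begin{align*}
c_0&:=1+p\gamma_0-\tfrac14q\mu^2-2\alpha,\\
c_1&:=2p\gamma_0+3q(1-\mu)+q\mu\theta+\tfrac34q\mu^2-2\alpha,\\
c_2&:=2q\mu\theta-\tfrac34q\mu^2.
\end{align*}
If $c_0+c_1z+c_2z^2\ge0$ for all $z\in[0,1]$, then $\omega(\bar T_{ij})\succeq\alpha\,\omega(T_{ij})$.
\end{lemma}

\begin{proof}
Write $x:=x_{ij}$ and $T:=T_{ij}$, and take the Bell decomposition of $T$. In the matching branch, suppose that $ij\notin M$. Then $i$ and $j$ lie in different tensor factors, and their correlation matrix is $\mu^2\theta\,a_ia_j^\top$, regardless of the rest of $M$. Therefore
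\begin{align*}
4\omega(\bar T_{ij})={}&p\big(\Id+Q(\E[u_iu_j^\top])\big)+q(1-x)\big(\Id+\mu^2\theta\,Q(a_ia_j^\top)\big)\\
&+qx\big(4(1-\mu)\Phi_{ij}+\mu(\Id+\theta\,Q(T))\big),
\end{align*}
where the last summand is absent if $x=0$. Apply Lemma~\ref{lem:gauss} to the first summand, and Lemma~\ref{lem:bloch} together with $0\le\theta\le1$ to the second. This gives $4\omega(\bar T_{ij})\succeq\sum_\varepsilon(pA_\varepsilon+qB_\varepsilon)\Phi_\varepsilon$, where
\begin{align*}
A_\varepsilon&:=1+\sum_{k=1}^3\gamma_k\varepsilon_kt_k,\\
B_\varepsilon&:=(1-x)\big(1-\mu^2(1-f_\varepsilon)^2\big)+x\mu\big(1+\theta(4f_\varepsilon-1)\big)+4x(1-\mu)\,\mathbf 1[f_\varepsilon>\tfrac12].
\end{align*}
Fix $\varepsilon$ and drop it from the subscripts. We must show that $pA+qB\ge4\alpha f$. Recall that $\sum_k\varepsilon_kt_k=4f-1$.

\medskip\noindent\emph{Case 1: $f\le\frac12$.}
Lemma~\ref{lem:bell} gives $\varepsilon_kt_k\ge-(1-2f)$. Since $0\le\gamma_k-\gamma_0\le\frac13-\gamma_0$,
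\[
A\ge1+\gamma_0(4f-1)-(1-3\gamma_0)(1-2f)=2f+2\gamma_0(1-f)\ge2f(1+\gamma_0).
\]
If $x>0$, another Bell weight equals $(1+x)/2$, so $f\le(1-x)/2$. Thus $0\le x\le1-2f$ in all cases. Also $1+\theta(4f-1)=(1-\theta)+4\theta f\ge2f$. Hence
\[
B-2f\Big(1-\frac{\mu^2}{4}\Big)\ \ge\ \ell(x):=(1-x)\big(1-\mu^2(1-f)^2\big)+2\mu fx-2f\Big(1-\frac{\mu^2}{4}\Big).
\]
The function $\ell$ is affine. Using $(1-f)^2=\frac14+\frac14(1-2f)(3-2f)$, its values at the endpoints are
\begin{align*}
\ell(0)&=(1-2f)\Big(1-\frac{\mu^2(4-2f)}{4}\Big)\ge0,\\
\ell(1-2f)&=2f(1-2f)\Big(\mu-\frac{\mu^2(3-2f)}{4}\Big)\ge0.
\end{align*}
So $B\ge2f(1-\mu^2/4)$, and $pA+qB-4\alpha f\ge2fc_0$. This is nonnegative by the hypothesis at $z=0$.

\medskip\noindent\emph{Case 2: $f>\frac12$.}
Now $f$ is the largest weight, so $f=(1+x)/2$. By Lemma~\ref{lem:bell} each $\varepsilon_kt_k$ is positive, whence $A\ge1+\gamma_0(1+2x)$. Substituting for $f$ gives
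\[
B=1+3(1-\mu)x+\mu\theta x(1+2x)-\frac{\mu^2}{4}(1-x)^3.
\]
Since $(1-x)^3\le1-3x+3x^2$ and $4\alpha f=2\alpha(1+x)$, we conclude that
\[
pA+qB-4\alpha f\ge c_0+c_1x+c_2x^2\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:corr}]
We have $\gamma_0=0.282942\ldots$ and $\varphi_0=0.424413\ldots$, so Definition~\ref{def:parameters} gives $q\mu=0.313328\ldots$ and
\[
p\gamma_0>0.1584,\qquad q(1-\mu)>0.1266,\qquad 0.2231<q\mu^2<0.2232,\qquad q\mu\theta\ge\frac{0.271^2}{q\mu}>0.2343.
\]
It follows that
\begin{align*}
c_0&>1+0.1584-0.0558-1.102=0.0006,\\
c_1&>0.3168+0.3798+0.2343+0.1673-1.102>-0.004,\\
c_2&>0.4686-0.1674>0.3.
\end{align*}
The polynomial $0.0006-0.004z+0.3z^2$ has negative discriminant, so Lemma~\ref{lem:edge} applies.
\end{proof}

We can now prove the main theorem, given Fact~\ref{fact:relax}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Facts~\ref{fact:bloch} and~\ref{fact:corr}, on every edge
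\[
\omega(\bar a_i,\bar a_j,\bar T_{ij})-\alpha\rho_{ij}=\omega(\bar T_{ij})-\alpha\,\omega(T_{ij})\succeq0.
\]
Take the trace against $H_{ij}\succeq0$ and sum over the edges. By Fact~\ref{fact:relax}, the expected energy of the output is at least $0.551\,\nu(H)\ge0.551\,\lmax(H)$.

If $H$ is strictly quadratic, then $\tr[H_{ij}\,\omega(a,b,T)]=\tr[H_{ij}\,\omega(T)]$, and Fact~\ref{fact:bloch} is not needed. Run Algorithm~\ref{alg:main} with $p=0.736$, $\mu=0$, and $\vartheta\equiv1$, and take $\alpha=0.6041$. Then $p\gamma_0>0.2082$, so
\[
c_0>1.2082-1.2082=0,\qquad c_1>0.4164+0.792-1.2082>0,\qquad c_2=0.
\]
By Lemma~\ref{lem:edge} the expected energy is at least $0.6041\,\lmax(H)$.
\end{proof}

\subsection{Monogamy of Entanglement on a Graph}

It remains to prove Lemma~\ref{lem:matching} and Fact~\ref{fact:relax}. In the lemmas of this subsection the local dimension $d$ is arbitrary.

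\begin{lemma}\label{lem:overlap}
Let $i,j,k$ be distinct, and let $H_{ij},H_{ik}\succeq0$. Then
\[
\big\|H_{ij}^{1/2}H_{ik}^{1/2}\big\|^2\le\|\tr_iH_{ij}\|\,\|\tr_iH_{ik}\|.
\]
\end{lemma}

\begin{proof}
Expand the output of each square root in an orthonormal basis of particle $i$:
\[
H_{ij}^{1/2}=\sum_{r=1}^d\ket r\otimes U_r,\qquad H_{ik}^{1/2}=\sum_{r=1}^d\ket r\otimes W_r.
\]
Here $U_r$ maps the space of the pair $ij$ to that of $j$, and $W_r$ maps the space of $ik$ to that of $k$. Then $\sum_rU_rU_r^\dagger=\tr_iH_{ij}$ and $\sum_rW_rW_r^\dagger=\tr_iH_{ik}$. Since $H_{ij}^{1/2}$ is Hermitian, on the three particles we have, up to reordering tensor factors,
\[
H_{ij}^{1/2}H_{ik}^{1/2}=\sum_rU_r^\dagger\otimes W_r=\sum_r(\Id\otimes W_r)(U_r^\dagger\otimes\Id).
\]
The right side is the product of the block row $(\Id\otimes W_r)_r$ and the block column $(U_r^\dagger\otimes\Id)_r$. Their squared norms are $\|\sum_rW_rW_r^\dagger\|$ and $\|\sum_rU_rU_r^\dagger\|$.
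\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matching}]
Discard zero terms, so that every $\kappa_e$ is positive. We induct on $|E|$, the case $E=\emptyset$ being trivial. Let $\psi$ be a unit eigenvector of $H$ with eigenvalue $\lambda=\lmax(H)>0$, and put $\psi_e:=H_e^{1/2}\psi$. Choose an edge $e$ maximizing $\|\psi_e\|/\sqrt{\kappa_e}$. Since $\sum_{e'}\|\psi_{e'}\|^2=\lambda$, we have $\psi_e\ne0$.

Let $H'$ be the sum of the terms on edges disjoint from $e$. It commutes with $H_e^{1/2}$, so applying $H_e^{1/2}$ to $\lambda\psi=H\psi$ gives
\[
\lambda\psi_e=(H_e+H')\psi_e+\sum_{e'\in\delta(e)}H_e^{1/2}H_{e'}^{1/2}\psi_{e'}.
\]
By Lemma~\ref{lem:overlap} and the choice of $e$, the summand for $e'$ has norm at most $\sqrt{\kappa_e\kappa_{e'}}\,\|\psi_{e'}\|\le\kappa_{e'}\|\psi_e\|$. Take norms, use $H'\succeq0$, and divide by $\|\psi_e\|$:
\[
\lambda\le\|H_e\|+\lmax(H')+\sum_{e'\in\delta(e)}\kappa_{e'}.
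\]
By induction, the bound for $H'$ is witnessed by a matching $M'$ of edges disjoint from $e$. The matching $M'\cup\{e\}$ then witnesses the bound for $H$.
\end{proof}

\begin{lemma}\label{lem:polytope}
Let $\rho$ be a state of $n$ particles of dimension $d\ge2$. For each $e\in E$, let $\Psi_e$ project onto a maximally entangled vector on $e$, and put
\[
x_e:=\max\Big\{0,\ \frac{d\tr[\Psi_e\rho]-1}{d-1}\Big\}.
\]
Then $x\in\MP(G)$.
\end{lemma}

\begin{proof}
Given $w\in\R^E$, let $S:=\{e:w_e>0,\ x_e>0\}$. Apply Lemma~\ref{lem:matching} to $\sum_{e\in S}w_e\Psi_e$, whose terms have norm $w_e$ and $\kappa_e=w_e/d$. This gives
\[
\sum_{e\in S}w_e\,\frac{1+(d-1)x_e}{d}\le\sum_{e\in S}\frac{w_e}{d}+\frac{d-1}{d}\max_M\sum_{e\in M}w_e.
\]
Hence $w\cdot x\le\sum_{e\in S}w_ex_e\le\max_M\sum_{e\in M}w_e$. As $w$ is arbitrary, no hyperplane separates $x$ from $\MP(G)$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:relax}]
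Let $\psi$ be a unit top eigenvector of $H$, and let $a_i$ and $T_{ij}$ be its Bloch vectors and correlation matrices. The $\rho_{ij}$ are its marginals, so they are positive and the objective equals $\lmax(H)$. Distinct Paulis on one qubit anticommute. Therefore $\Gamma$ is the real part of the Gram matrix of the vectors $\psi$ and $X_i\psi,Y_i\psi,Z_i\psi$ for $i\in V$, and so $\Gamma\succeq0$.

For each edge let $\Psi_{ij}$ be a projector of largest weight in the Bell decomposition of $T_{ij}$, so that $\tr[\Psi_{ij}\rho_{ij}]=\lmax(\omega(T_{ij}))$. Lemma~\ref{lem:polytope} with $d=2$ supplies $x\in\MP(G)$ with $\lmax(\omega(T_{ij}))\le(1+x_{ij})/2$. All constraints of Definition~\ref{def:sdp} now hold.
\end{proof}

\section{Product-State Approximation for Qudits}\label{sec:qudits}

\begin{proof}[Proof of Theorem~\ref{thm:qudit}]
Both partial traces of a strictly quadratic term equal $(\tr[H_e]/d)\,\Id$, so $\kappa_e=\tr[H_e]/d$. The matching $M$ of Algorithm~\ref{alg:qudit} thus attains the maximum in Lemma~\ref{lem:matching}. Let $\rho$ be the output.

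For $e\in M$, the operator $d\eta_e$ is a projector whose range contains $h_e$. Hence $d\eta_e\succeq\proj{h_e}$, and $e$ earns at least $\|H_e\|/d$. For $e\notin M$, the two endpoints are maximally mixed and lie in different tensor factors. The marginal on $e$ is then $\Id/d^2$, and $e$ earns $\tr[H_e]/d^2=\kappa_e/d$. Altogether
\[
\tr[H\rho]\ge\frac1d\Big(\sum_{e\in M}\|H_e\|+\sum_{e\notin M}\kappa_e\Big)\ge\frac{\lmax(H)}{d}.
\]
A pure product state of at least this energy is obtained as described after Algorithm~\ref{alg:qudit}.

For optimality, let $H$ be the projector onto $d^{-1/2}\sum_r\ket r\ket r$. It is strictly quadratic and $\lmax(H)=1$. By the Cauchy--Schwarz inequality, every product state has energy at most $1/d$.
\end{proof}

\appendix
\section{Algorithmic Tools from Previous Work}\label{sec:implementation}

We use three standard results.
\begin{enumerate}
\item A maximum weight matching can be found in polynomial time~\cite{E65}.
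\item Given a rational $x$, one can in polynomial time either separate $x$ from $\MP(G)$ or write $x$ as a convex combination of at most $|E|+1$ matchings~\cite{GLS88}.
\item Suppose a convex body has a polynomial-time separation oracle, contains a given ball, and lies in another given ball. Then a feasible point maximizing a linear function to within $\epsilon$ can be found in time polynomial in the input size and $\log(1/\epsilon)$~\cite{GLS88}.
\end{enumerate}

\paragraph{Running time.}
Every feasible point of Definition~\ref{def:sdp} has all coordinates in $[-1,1]$. The feasible region contains a ball of inverse polynomial radius around the point $a_i=0$, $T_{ij}=0$, $x_e=1/(2|E|)$. Its semidefinite constraints can be separated efficiently, and item~2 separates the remaining constraint. So item~3 applies. Item~2 also provides the random matching of Algorithm~\ref{alg:main}.

\paragraph{Precision.}
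The maximally mixed state shows that $\sum_e\|H_e\|\le\sum_e\tr[H_e]\le d^2\lmax(H)$. An error of $\epsilon$ in trace norm on each averaged two-particle marginal therefore changes the expected energy by at most $\epsilon d^2\lmax(H)$. For Theorem~\ref{thm:main} we proved the ratios $0.551$ and $0.6041$, and the margins over $0.55$ and $0.604$ absorb the errors of a finite-precision implementation. In Theorem~\ref{thm:qudit} the ratio is $1/d$ when eigenvalues and Schmidt bases are exact. Finite precision gives $1/d-\epsilon$ in time polynomial in $d$, the input size, and $\log(1/\epsilon)$.

\end{document}
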